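# IMPROVING A FROZEN IN-CONTEXT PREDICTOR ON EVERY DATA SET: RECIPROCITY AND ADMISSIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In-context full conformal prediction records how a candidate test response changes the leave-one-out prediction of every demonstration. We show that these changes can be used to improve the predictor itself. Mixing the signed conformal residuals and solving for the candidate gives a new predictor whose leave-one-out squared error is no larger on any data set. Its risk is therefore no larger under any exchangeable law. The improvement factor has a nuclear-norm formula, valid for nonlinear predictors. For linear smoothers, no other predictor achieves a better factor. It follows that a softmax attention smoother is admissible exactly when its query–key matrix is symmetric, and that Gaussian local polynomial regression of positive degree can be beaten on almost every sufficiently large data set. We also improve a recently constructed minimax-rate Transformer. For some designs allowed by its theory, the repair removes a constant fraction of both its excess risk and its excess population interval width.

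## 1 INTRODUCTION

Anonymous (2026) runs full conformal prediction with a frozen in-context predictor. Each candidate test response is inserted into the prompts of the other observations, and all leave-one-out residuals are recomputed. In that analysis, the effect of the candidate on the other predictions is an error term, controlled by prompt stability.

This effect also carries information. The prediction at the test point reflects how the demonstrations influence it, while the conformal computation shows how it influences them. If the two directions disagree, can the predictor be improved without retraining and without assumptions on the data?

Three observations illustrate the possibility. Place them on a circle, and predict each response by the next one counterclockwise. Averaging the other two responses instead gives exactly $3/4$ of the total squared error, whatever the responses are. We identify the mechanism behind this identity and extend it to general predictors.

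The closest earlier result is due to Cohen (1966). For a Gaussian vector with known spherical covariance, he showed that an admissible linear estimator of the mean must be symmetric, and improved asymmetric estimators by a polar decomposition. Our use of rotations descends from this idea. Rao (1976) and LaMotte (1982) studied admissibility among linear estimators under other covariance models, and Milanfar (2013) applied symmetrization to smoothing filters. Those results concern the expected error of linear estimators at the design points. Ours concern prediction at a new point, hold data set by data set, need no noise model, and allow nonlinear predictors and competitors.

It is also classical that incoherent forecasts are dominated; see Predd et al. (2009), and Mohri et al. (2025) for projection methods for model improvement. Recent work tests or reduces incoherence in language models and frozen forecasters (Falck et al., 2024; Dragonevskiy, 2026; *Functional martingale coherence*, 2026). For regression prompts, the abstract domination problem involves functions of a continuum of data sets. Our construction uses one matrix and one scalar equation per prediction.

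**Contributions.**

- We construct a repair for any predictor that is Lipschitz in the responses, with a guarantee on every data set.
- For linear smoothers, we determine the best uniform improvement factor over all predictors and relate admissibility to reciprocity of the weights.
- We characterize the admissible softmax attention smoothers, and prove inadmissibility of nearest-neighbor and Gaussian local polynomial regression.
- We quantify the gain for the Transformer of Anonymous (2026).

## 2 REPAIRING A PREDICTOR WITH ITS CONFORMAL RESIDUALS

Put $N=n+1$. Let $\mathcal Y$ be a closed interval with $0$ in its interior, possibly $\mathbb R$. A data set $D$ has covariates $X\in([0,1]^d)^N$ and responses $y\in\mathcal Y^N$. All predictors are measurable and invariant to the order of their demonstrations. Define
$$
e_i(D)=y_i-f(D_{-i},x_i),\qquad L_f(D)=\frac1N\|e(D)\|_2^2 .
$$
Write $D^{i\leftarrow z}$ for $D$ with $y_i$ replaced by $z$. The conformal scores of Anonymous (2026) are $|e_i(D^{N\leftarrow z})|$. Under an exchangeable law $P$, the prediction risk is
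$$
R_P(f)=\mathbb E_P\,e_N^2=\mathbb E_P\,L_f .
$$

**Definition 1 (Admissibility).** A predictor $g$ *dominates* $f$ if $R_P(g)\le R_P(f)$ for every exchangeable $P$. We call $f$ *inadmissible* if some dominating $g$ has $L_g<L_f$ on a set of positive Lebesgue measure, and *admissible* otherwise.

A random permutation of a fixed data set is exchangeable. Domination is therefore equivalent to $L_g\le L_f$ everywhere.

**Sensitivities.** The repair acts on disjoint blocks $B\subseteq[N]$. Blocks are chosen measurably from the covariates, so that relabeling the observations relabels the blocks. The simplest choice is $B=[N]$.

Fix $X$ and the responses outside $B$, and suppose that $e_B$ is Lipschitz in $y_B$. For $i\in B$, let $\mathcal A_i$ be the closed convex hull of the vectors
$$
\frac{e_B(D^{i\leftarrow z})-e_B(D^{i\leftarrow z'})}{z-z'},
\qquad y_B\in\mathcal Y^B,\quad z\ne z'\in\mathcal Y .
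$$
Each has $i$th coordinate $1$. Let $\mathcal A$ be the set of matrices whose $i$th column lies in $\mathcal A_i$ for every $i$. With $\|\cdot\|_*$ the nuclear norm, define
$$
c_B=\min\{\|AV\|_*:\ A\in\mathcal A,\ V\succeq0\text{ diagonal},\ \operatorname{tr}V=1\}. \tag{1}
$$

**Theorem 1 (Repair on every data set).** *We have*
$$
c_B=\max_{\|T\|_{\rm op}\le1}\ \min_{i\in B}\ \min_{a\in\mathcal A_i}(Ta)_i\ \ge 1. \tag{2}
$$
*Moreover, $c_B=1$ if and only if some product $AV$ in (1) is symmetric positive semidefinite. Let $T$ be the maximizer of least Frobenius norm, and set*
$$
g_i=\operatorname*{arg\,min}_{z\in\mathcal Y}\big|\{Te_B(D^{i\leftarrow z})\}_i\big|,\qquad i\in B. \tag{3}
$$
*Keep the original predictions outside the blocks. This defines an order-invariant predictor $g$ such that, on every data set and every block,*
$$
\sum_{i\in B}(y_i-g_i)^2\le c_B^{-2}\sum_{i\in B}e_i^2 . \tag{4}
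$$

The case $c_B=1$ has a Bayesian explanation. If $f$ is a conditional mean, then $\mathbb E[e_ie_B]$ is $\mathbb E[e_i^2]$ times an average of vectors in $\mathcal A_i$. The residual covariance matrix is then proportional to some $AV$. Theorem 1 turns the absence of any such covariance matrix into an explicit improvement.

The next result relates the size of the gain to prompt stability.

**Proposition 1 (Size of the gain).** *Let $b=|B|$, and suppose $\|a\|_1\le\Lambda$ for all $i\in B$ and $a\in\mathcal A_i$.*

*(i) Let $s$ be antisymmetric with $|s_{ij}|\le1$, and suppose $(sa)_i\ge\delta>0$ for all $i$ and $a\in\mathcal A_i$. Then the rotation $T=\exp\{\delta s/(\Lambda b)\}$ certifies*
$$
c_B\ge1+\frac{\delta^2}{2\Lambda b}.
$$

*(ii) Suppose $\mathcal Y$ is compact, $f$ takes values in $\mathcal Y$, and $|a_j|\le\kappa$ for $a\in\mathcal A_i$ and $j\ne i$. If any predictor satisfies (4) for all $y_B$ with a constant $c$ in place of $c_B$, then $c^2\le1+\kappa\Lambda$.*

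The two bounds have the same order when $b\asymp1/\kappa$ and $\delta,\Lambda$ are fixed. Both results are proved in Appendix A.

**Practical computation.** Given $T$, the prediction (3) at the test point needs only the residuals that conformal prediction evaluates. The expression inside the absolute value is increasing in $z$, so bisection suffices. Since $g$ is order-invariant, its own full conformal set is valid by Theorem 1 of Anonymous (2026).

Finding $T$ requires bounds on the sensitivities, and some such knowledge is necessary. Suppose a deterministic wrapper makes finitely many calls to an unrestricted $\mathcal Y$-valued predictor and changes one of its predictions. Choose a candidate $z$ that is closer to the old prediction and appears in none of the calls. Redefine the predictor to be exact on the other $n$ leave-one-out prompts of the augmented data set. The wrapper's answer is unchanged, and its total loss on that data set exceeds the redefined predictor's.

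## 3 OPTIMALITY AND ADMISSIBILITY FOR LINEAR SMOOTHERS

Suppose $f(D_{-i},x_i)=\sum_{j\ne i}w_{ij}y_j$, with weights depending only on $X$. Put $w_{ii}=0$, $W=(w_{ij})$ and $A=I-W$. Then $e=Ay$, and (1) becomes
$$
c(A)=\min\{\|AV\|_*:\ V\succeq0\text{ diagonal},\ \operatorname{tr}V=1\}.
$$
Problem (2) is now a semidefinite program. A closely related matrix problem occurs in quantum state discrimination (Belavkin, 1975; D'Ariano et al., 2005).

**Definition 2 (Reciprocity).** The smoother is *reciprocal at $X$* if there are $v_1,\dots,v_N>0$ such that $w_{ij}v_j=w_{ji}v_i$ for all $i,j$ and $A\operatorname{diag}(v)\succeq0$.

This is the compatibility condition for Gaussian conditional autoregressions (Besag, 1974), with singular precision matrices allowed.

**Theorem 2 (Optimal factor and admissibility).** *Fix $X$, take $B=[N]$, and let $T$ be as in Theorem 1.*

*(i) The linear smoother $g^*$ with residual vector $\operatorname{diag}(TA)^{-1}TAy$ satisfies $L_{g^*}\le c(A)^{-2}L_f$. If any predictor $g$, linear or not, satisfies $L_g\le tL_f$ for all $y\in\mathcal Y^N$, then $t\ge c(A)^{-2}$.*

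*(ii) Suppose $A$ is invertible and some minimizing $V$ is positive definite. Then $L_{g^*}=c(A)^{-2}L_f$ for every $y$, and the predictions of $g^*$ are the conditional means of a nondegenerate Gaussian law.*

*(iii) Suppose $W$ is irreducible. Then $c(A)=1$ if and only if $f$ is reciprocal at $X$. If this holds, $\mathcal Y=\mathbb R$, and $\operatorname{rank}A\ge N-1$, then every dominating predictor agrees with $f$ at this design for almost every $y$.*

In case (ii), the smoother has exactly the leave-one-out error of a Bayesian predictor, multiplied by a constant that does not depend on the responses. The conformal scores of $g^*$ are obtained by mixing the signed scores of $f$, with no further forward passes once $T$ and $A$ are known.

Part (i) also shows that Theorem 1 is sharp among guarantees based only on the sets $\mathcal A_i$. Indeed, the minimizing matrix in (1) defines a linear rule whose sensitivities lie in those sets. The proof is in Appendix B.

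### 3.1 A triangle criterion and its consequences

Reciprocity implies Kolmogorov's cycle condition. A violation on one triangle already yields a repair.

**Corollary 1 (Triangle criterion).** *Every linear smoother has a dominating predictor that is strictly better, for almost every $y$, at each design with distinct covariates where*
$$
w_{ij}w_{jk}w_{ki}\ne w_{ji}w_{kj}w_{ik} \tag{5}
$$
*for some $i,j,k$.*

We apply this to three families. A *softmax attention smoother* is
$$
f(D_n,x)=\frac{\sum_j\exp\{x^\top\Theta x_j+\ell(x_j)\}\,y_j}{a_0(x)+\sum_j\exp\{x^\top\Theta x_j+\ell(x_j)\}}, \tag{6}
$$
where $\Theta$ is the query–key matrix, $\ell$ is any measurable function, and $a_0\ge0$ is the weight that the query places on itself. The second family is ordinary $k$-nearest-neighbor regression.

The third is *Gaussian local polynomial regression*. Let $K(u)=e^{-\|u\|_2^2/2}$, let $\psi(u)$ list the monomials of degree at most $p$, and put $u_{ij}=(x_j-x_i)/h$. The weights are
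$$
w_{ij}=\psi(0)^\top\Big\{\sum_{l\ne i}K(u_{il})\psi(u_{il})\psi(u_{il})^\top\Big\}^{-1}K(u_{ij})\psi(u_{ij}), \tag{7}
$$
and are set to zero when the inverse does not exist.

**Corollary 2 (Standard smoothers).** *Let $\mathcal Y=\mathbb R$ and $n\ge2$.*

*(a) The attention smoother (6) is admissible if and only if $\Theta=\Theta^\top$. Otherwise it has a dominating predictor that is strictly better on almost every data set.*

*(b) For $2\le k\le n-1$, $k$-nearest-neighbor regression is inadmissible.*

*(c) The smoother (7) is admissible for $p=0$. For $p\ge1$, $n\ge n_0(d,p)$ and every $h>0$, it has a dominating predictor that is strictly better on almost every data set.*

Saponati et al. (2025) found that bidirectional training promotes symmetric query–key matrices. Part (a) gives an exact decision-theoretic reason to prefer them in (6).

Reciprocity also differs from Cohen's symmetry condition. The Gaussian Nadaraya–Watson weights are generally asymmetric, yet that smoother is admissible here. The proofs are in Appendix C.

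## 4 NONPARAMETRIC GAINS FOR SOFTMAX TRANSFORMERS

### 4.1 Model and predictors

We use the model of Anonymous (2026, Sections 3 and 4.1). Given a task $m\in\mathcal H^\beta([0,1]^d,M)$, observations are i.i.d. with $y=m(x)+\varepsilon$. The noise is independent of $x$, symmetric, supported on $[-1,1]$, and has variance $\sigma^2>0$. The design density lies between $c_x$ and $C_x$, where we fix $0<c_x<1<C_x$. Take $\beta>1$ and
$$
p=\lceil\beta\rceil-1,\qquad h=n^{-1/(2\beta+d)},\qquad \kappa=(nh^d)^{-1}=n^{-2\beta/(2\beta+d)},\qquad \mathcal Y=[-M-1,M+1].
$$

Let $f_{\rm LP}$ be the smoother (7) clipped to $[-M,M]$. Let $f_{\rm TF}$ be the softmax Transformer in Corollary 2 of that paper. Their Theorem 3 gives
$$
|f_{\rm TF}-f_{\rm LP}|\le(en)^{-1} \tag{8}
$$
on every prompt with responses in $\mathcal Y$ whose local Gram matrix satisfies their fixed eigenvalue bounds. We call such a prompt *well conditioned*. Both predictors have excess risk $O(\kappa)$, by their Lemma 5 and Corollary 2.

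### 4.2 Excess risk and interval width

Neither predictor is linear in the responses. We therefore repair small blocks, and use the responses outside a block to decide whether clipping can occur inside it.

**Theorem 3 (Improving the minimax-rate predictors).** *Let $f\in\{f_{\rm LP},f_{\rm TF}\}$. There are block repairs $f^\sharp$ and constants $\gamma,\gamma'>0$, depending only on $d,\beta,M,c_x,C_x$, such that the following hold for all large $n$.*

*(i) The predictor $f_{\rm LP}^\sharp$ dominates $f_{\rm LP}$. On every data set,*
$$
L_{f_{\rm TF}^\sharp}\le L_{f_{\rm TF}}+\kappa h^{2d}/\gamma .
$$
*Moreover, $R_P(f^\sharp_{\rm TF})\le R_P(f_{\rm TF})$ for every mixture of i.i.d. laws on $[0,1]^d\times\mathcal Y$ that each satisfy $\operatorname{Var}(y\mid x)\ge h^{2d}/\gamma^2$.*

*(ii) In the model above, suppose $\|m\|_\infty\le M/2$ almost surely. Under the uniform design,*
$$
R(f)-R(f^\sharp)\ge\gamma'\sigma^2h\kappa .
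$$
*There is also a sequence of design densities with values in $[c_x,C_x]$ for which*
$$
R(f)-R(f^\sharp)\ge\gamma'\sigma^2n^{-2\beta/(2\beta+d)}. \tag{9}
$$

For fixed $\sigma^2$ and large $n$, the repair is thus no worse anywhere in the model. Along (9) it removes a constant fraction of the excess risk. This is compatible with the boundary minimax properties of local polynomials (Cheng et al., 1997), which concern worst-case error at a fixed point.

Let $q_\alpha$ be the $(1-\alpha)$-quantile of $|\varepsilon|$, and $\bar q_\alpha(f)$ that of $|e_N|$. The width $2\bar q_\alpha(f)$ is the population benchmark in Proposition 1 of Anonymous (2026).

**Corollary 3 (Excess width).** *Suppose the density $h_\varepsilon$ of $|\varepsilon|$ is positive with a Lipschitz derivative near $q_\alpha$, and $h_\varepsilon'(q_\alpha)<0$. In the setting of (9), there is $\vartheta<1$ such that, for all large $n$,*
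$$
2\bar q_\alpha(f^\sharp)-2q_\alpha\le\vartheta\,\{2\bar q_\alpha(f)-2q_\alpha\}.
$$

The proofs are in Appendix D.

**Scope.** The guarantees concern risk averaged over the test covariate. The densities in (9) depend on $n$, and the constants are not optimized. For nonlinear predictors, $c_B=1$ is not claimed to imply admissibility. We have not measured the gain on trained models.

## REFERENCES

Anonymous. In-context full conformal prediction: Validity and efficiency. Submission to ICLR 2027, 2026.

V. P. Belavkin. Optimal multiple quantum statistical hypothesis testing. *Stochastics*, 1:315–345, 1975.

J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B*, 36:192–236, 1974.

C. R. Blyth. On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, 22:22–42, 1951.

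M.-Y. Cheng, J. Fan, and J. S. Marron. On automatic boundary corrections. *Annals of Statistics*, 25:1691–1708, 1997.

A. Cohen. All admissible linear estimates of the mean vector. *Annals of Mathematical Statistics*, 37:458–463, 1966.

G. M. D'Ariano, M. F. Sacchi, and J. Kahn. Minimax quantum-state discrimination. *Physical Review A*, 72:032310, 2005.

D. Dragonevskiy. Understanding as no-arbitrage: Bounded Dutch books as a definition and training objective for language models. arXiv:2609.39341, 2026.

F. Falck, Z. Wang, and C. Holmes. Is in-context learning in large language models Bayesian? A martingale perspective. In *International Conference on Machine Learning*, 2024.

*Functional martingale coherence and amortized uncertainty for frozen forecasters.* arXiv:2612.26212, 2026.

L. R. LaMotte. Admissibility in linear estimation. *Annals of Statistics*, 10:245–255, 1982.

P. Milanfar. Symmetrizing smoothing filters. *SIAM Journal on Imaging Sciences*, 6:263–284, 2013.

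M. Mohri, J. Schneider, and Y. Wu. Coherence mechanisms for provable self-improvement. arXiv preprint, 2025.

J. B. Predd, R. Seiringer, E. H. Lieb, D. N. Osherson, H. V. Poor, and S. R. Kulkarni. Probabilistic coherence and proper scoring rules. *IEEE Transactions on Information Theory*, 55:4786–4792, 2009.

C. R. Rao. Estimation of parameters in a linear model. *Annals of Statistics*, 4:1023–1037, 1976.

M. Saponati et al. The underlying structures of self-attention: Symmetry, directionality, and emergent dynamics in Transformer training. arXiv preprint, 2025.

## A PROOFS FOR THE GENERAL REPAIR

Throughout, $\mathbf 1_i$ is the $i$th coordinate vector.

*Proof of Theorem 1.* The products $AV$ in (1) form the compact convex set
$$
\mathcal K=\operatorname{conv}\{a\mathbf 1_i^\top:\ i\in B,\ a\in\mathcal A_i\}.
$$
Since $\operatorname{tr}(Ta\mathbf 1_i^\top)=(Ta)_i$, the minimax theorem and norm duality give
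$$
\max_{\|T\|_{\rm op}\le1}\min_{i,a}(Ta)_i
=\min_{Z\in\mathcal K}\max_{\|T\|_{\rm op}\le1}\operatorname{tr}(TZ)
=\min_{Z\in\mathcal K}\|Z\|_* .
$$
Every $Z\in\mathcal K$ has trace one. Its singular value decomposition shows that $\|Z\|_*\ge\operatorname{tr}Z$, with equality exactly when $Z$ is symmetric positive semidefinite. This proves the claims about $c_B$.

Put $\phi_i(z)=\{Te_B(D^{i\leftarrow z})\}_i$. By (2),
$$
\phi_i(z)-\phi_i(z')\ge c_B(z-z')\qquad(z>z').
$$
Since $\phi_i$ is also continuous, $|\phi_i|$ has a unique minimizer $g_i$ in $\mathcal Y$. Either $\phi_i(g_i)=0$, or $g_i$ is an endpoint and $\phi_i$ has constant sign. In both cases,
$$
|\phi_i(z)|\ge c_B|z-g_i|\qquad(z\in\mathcal Y).
$$
Take $z=y_i$, square, and sum:
$$
c_B^2\sum_{i\in B}(y_i-g_i)^2\le\|Te_B(D)\|_2^2\le\|e_B(D)\|_2^2 .
$$

It remains to check that $g$ is a predictor. The matrix $T$ depends only on $X$ and the responses outside $B$. Hence neither $\phi_i$ nor $g_i$ depends on $y_i$.

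The maximizers in (2) form a compact convex set, so the one of least norm is unique. It is measurable, because the objective is continuous in $T$ and can be computed from countably many difference quotients. By uniqueness, relabeling the observations permutes the rows and columns of $T$. Thus all the $g_i$ arise from one order-invariant predictor. □

*Proof of Proposition 1.* (i) Put $\theta=\delta/\Lambda$ and $S=\theta s/b$. The matrices $e^{tS}$ are orthogonal, so
$$
e^S=I+S+S\Phi S,\qquad \Phi=\int_0^1(1-t)e^{tS}\,dt,\qquad \|\Phi\|_{\rm op}\le\tfrac12 .
$$
For $a\in\mathcal A_i$, we have $a_i=1$, $\|S^\top\mathbf 1_i\|_2\le\theta/\sqrt b$, and $\|Sa\|_2\le\theta\Lambda/\sqrt b$. Therefore
$$
(e^Sa)_i\ge1+\frac{\theta\delta}{b}-\frac{\theta^2\Lambda}{2b}=1+\frac{\delta^2}{2\Lambda b}.
$$

(ii) The map $y_B\mapsto y_B-e_B$ is continuous from $\mathcal Y^B$ to itself. Brouwer's theorem gives $y_B^*$ with $e_B=0$. At this point, (4) forces $g_i=y_i^*$ for $i\in B$.

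Change only $y_i$, to some $z\ne y_i^*$. This leaves $g_i$ unchanged and gives $e_B=(z-y_i^*)a$ for some $a\in\mathcal A_i$. Now (4) implies $c^2\le\|a\|_2^2\le1+\kappa\Lambda$. □

## B PROOF OF THE OPTIMALITY THEOREM

*Proof of Theorem 2.* Write $c=c(A)$.

(i) The matrix $\operatorname{diag}(TA)^{-1}TA$ has unit diagonal, so it is the residual matrix of a linear smoother. The upper bound follows from $(TA)_{ii}\ge c$ and $\|T\|_{\rm op}\le1$.

For the lower bound, take $V=\operatorname{diag}(v)\succ0$ with trace one, and $\eta>0$. Put
$$
H=(VA^\top AV+\eta I)^{1/2},\qquad \Omega=V^{-1}HV^{-1}.
$$
Let $y$ be uniform on an ellipsoid $\{y^\top\Omega y\le\rho^2\}$ contained in $\mathcal Y^N$. Its covariance is $\lambda\Omega^{-1}$ for some $\lambda>0$.

The conditional mean of $y_i$ given the other coordinates is the midpoint of a chord, namely $y_i-(\Omega y)_i/\Omega_{ii}$. Its mean squared error is $\lambda/\Omega_{ii}$. By Cauchy–Schwarz, every predictor therefore satisfies
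$$
N\,\mathbb EL_g\ge\lambda\sum_i\frac{v_i^2}{H_{ii}}\ge\frac{\lambda}{\operatorname{tr}H}.
$$
On the other hand,
$$
N\,\mathbb EL_f=\lambda\operatorname{tr}(H^{-1}VA^\top AV)\le\lambda\operatorname{tr}H .
$$
Thus $t\ge(\operatorname{tr}H)^{-2}$. As $\eta\downarrow0$, $\operatorname{tr}H\to\|AV\|_*$. Letting $V$ approach a minimizer gives $t\ge c^{-2}$.

(ii) For the given minimizer,
$$
c\le\sum_iv_i(TA)_{ii}=\operatorname{tr}(TAV)\le\|AV\|_*=c.
$$
Hence $(TA)_{ii}=c$ for every $i$. Write $AV=OH$, with $O$ orthogonal and $H\succ0$. The equality $\operatorname{tr}(TOH)=\operatorname{tr}H$ forces the contraction $TO$ to be the identity. So $T$ is orthogonal, which gives $L_{g^*}=c^{-2}L_f$.

With $\Omega=V^{-1}HV^{-1}$, the new residual matrix is $c^{-1}V\Omega$. Its diagonal is one, so the $i$th residual is $(\Omega y)_i/\Omega_{ii}$. This is the conditional-mean residual under $\mathcal N(0,\Omega^{-1})$.

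(iii) By Theorem 1, $c=1$ exactly when $AV$ is symmetric positive semidefinite for some nonzero diagonal $V\succeq0$. If $v_j=0$, symmetry gives $w_{jl}v_l=0$ for all $l$. Irreducibility would then force $V=0$. Hence $V\succ0$, proving the equivalence.

For admissibility we use the method of Blyth (1951). The matrix $\Omega=V^{-1}A$ is positive semidefinite with nullity at most one. The predictions of $f$ are
$$
f_i=-\sum_{j\ne i}\Omega_{ij}y_j/\Omega_{ii}.
$$
If $g$ dominates $f$, then $\bar g=(f+g)/2$ satisfies
$$
N(L_f-L_{\bar g})\ge\tfrac14\sum_i(f_i-g_i)^2 .
$$

For $\eta\in(0,1)$, consider the centered Gaussian law with precision $\Omega+\eta I$. Its conditional means are $f_i\Omega_{ii}/(\Omega_{ii}+\eta)$. The risk of $f$ therefore exceeds the Bayes risk by at most $C\eta^2\mathbb E\|y\|_2^2\le C\eta$. The Gaussian normalizing integral is at most $C\eta^{-1/2}$. Consequently,
$$
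\int\sum_i(f_i-g_i)^2\,e^{-y^\top(\Omega+\eta I)y/2}\,dy\le C\sqrt\eta .
$$
The left side increases as $\eta\downarrow0$, so it is zero. □

## C PROOFS FOR STANDARD SMOOTHERS

*Proof of Corollary 1.* Label the triangle $1,2,3$. For an antisymmetric $3\times3$ matrix $s$,
$$
\Big(\sum_j s_{ij}w_{ji}\Big)_{i=1}^3=
\begin{pmatrix}w_{21}&0&-w_{31}\\-w_{12}&w_{32}&0\\0&-w_{23}&w_{13}\end{pmatrix}
\begin{pmatrix}s_{12}\\s_{23}\\s_{31}\end{pmatrix}. \tag{10}
$$
The determinant is $w_{21}w_{32}w_{13}-w_{12}w_{23}w_{31}\ne0$. We may therefore choose $s$ so that all three sums are negative, and rescale it so that $|s_{ij}|\le1$. Proposition 1(i) gives $c_B>1$ for $B=\{1,2,3\}$.

Order the observations lexicographically by their covariates, and repair the first triangle satisfying (5). Make no change if covariates coincide or no such triangle exists. Theorem 1 gives domination. The inequality is strict when $e_B\ne0$, which holds for almost every $y$. □

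We call the difference of the two sides of (5) the *triangle defect*. The next lemma shows that local polynomial weights have a nonzero defect near a jump in the design density.

**Lemma 1 (Defect at a density jump).** *Let $p\ge1$ and $t\in[0,1)$. On $\mathbb R^d$, put $\varrho_t(u)=1$ for $u_1\ge0$ and $\varrho_t(u)=t$ otherwise. Define*
$$
G(u)=\int K(v)\psi(v)\psi(v)^\top\varrho_t(u+v)\,dv,\qquad
\pi_u(v)=\psi(0)^\top G(u)^{-1}\psi(v),
$$
*and $\omega_t(u,u')=K(u'-u)\pi_u(u'-u)$. The triangle defect of $\omega_t$ is nonzero at almost every triple of points.*

*Proof.* The matrix $G(u)$ is positive definite, depends only on $u_1$, and is real analytic. The defect is therefore analytic. Suppose that it vanishes identically.

Put $\Pi(u,u')=\pi_u(u'-u)$. Since $K$ is even and positive, the defect of $\Pi$ also vanishes. Let
$$
U=\{u:\Pi(u,0)\Pi(0,u)\ne0\}.
$$
This set contains $0$, because $\pi_u(0)>0$ for all $u$. By analyticity, it is open and dense, and its intersection with the first coordinate axis is dense in that axis. Taking $0$ as the third vertex shows that
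$$
Q(u,u')=\frac{\Pi(0,u)}{\Pi(u,0)}\,\Pi(u,u')
$$
is symmetric on $U\times U$.

The function $Q$ is a polynomial of degree at most $p$ in its second argument. Choose unisolvent interpolation nodes $z_r\in U$, with Lagrange polynomials $\ell_r$. Then
$$
Q(u,u')=\sum_r\ell_r(u')Q(u,z_r)=\sum_r\ell_r(u')Q(z_r,u).
$$
So $Q$ is a polynomial in both arguments. For fixed $v$, it follows that
$$
\frac{\pi_u(v)}{\pi_u(0)}=\frac{Q(u,u+v)}{Q(u,u)}
$$
is a rational function of $u_1$.

As $u_1\to\infty$, $G(u)$ converges to $\int K\psi\psi^\top$ faster than any power of $1/u_1$. A rational function that converges this fast is constant. Hence every $\pi_u$ is a positive multiple of the limiting polynomial $\pi_\infty$, which satisfies $\int K\pi_\infty=1$.

By definition, $\int K(v)\pi_u(v)\psi(v)\varrho_t(u+v)\,dv=\psi(0)$. Since $p\ge1$, one coordinate of $\psi(v)$ is $v_1$. Let $\mu(v_1)$ be the integral of $K\pi_\infty$ over the remaining coordinates. Then
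$$
t\int_{\mathbb R}v_1\mu(v_1)\,dv_1+(1-t)\int_{-u_1}^\infty v_1\mu(v_1)\,dv_1=0
\qquad\text{for all }u_1 .
$$
Differentiating gives $\mu=0$ away from the origin. This contradicts $\int\mu=1$. □

*Proof of Corollary 2.* (a) Let $Z_i$ be the denominator of (6) for the $i$th leave-one-out prompt. If $\Theta$ is symmetric, then $\operatorname{diag}(e^{\ell(x_i)}Z_i)A$ is the Laplacian of a complete weighted graph plus a nonnegative diagonal matrix. It is positive semidefinite with nullity at most one. Theorem 2(iii) applies at every design, and Fubini's theorem gives admissibility.

In general,
$$
\log\frac{w_{12}w_{23}w_{31}}{w_{21}w_{32}w_{13}}=(x_2-x_1)^\top(\Theta-\Theta^\top)(x_3-x_1).
$$
If $\Theta$ is not symmetric, this is nonzero almost everywhere. Apply Corollary 1.

(b) Place $k+2$ covariates on a short segment and all others far from it. Put observations at both endpoints, and let $i$ be the left one. Put $l$ and $j$ at relative positions $0.3$ and $0.7$, and the rest in the interior.

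Within this cluster, $i$ and $l$ omit only the right endpoint from their neighbors, while $j$ omits only $i$. Thus $w_{ij}w_{jl}w_{li}=k^{-3}$ and $w_{ji}=0$. These relations persist on an open set of designs, so Corollary 1 applies.

(c) The case $p=0$ is (6) with $\Theta=h^{-2}I$, $\ell(x)=-\|x\|_2^2/(2h^2)$ and $a_0=0$.

For $p\ge1$, first take $h=1$ and allow covariates in $\mathbb R^d$. Fix three points at which $\omega_0$ has nonzero defect. Add independent uniform points from $[0,R]\times[-R,R]^{d-1}$. By the strong law, the six weights among the fixed points converge after a common rescaling. Their limits tend to the values of $\omega_0$ as $R\to\infty$. Thus, for every sufficiently large $n$, some design has nonzero defect.

The three Gram determinants, and the defect multiplied by their product, are analytic on $(\mathbb R^d)^N$. None vanishes identically, so the defect is nonzero almost everywhere. Rescaling the covariates gives the same conclusion for every $h$. Apply Corollary 1. □

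## D PROOFS FOR THE TRANSFORMER

In this appendix, $W$ contains the unclipped weights (7), and $A=I-W$. We use the following consequences of Lemma 4 and the proof of Lemma 5 in Anonymous (2026), together with a union bound over the $N$ prompts. Outside a design event of probability $O(n^{-2})$, all leave-one-out prompts are well conditioned, and
$$
|w_{ij}|\le C\kappa,\qquad \sum_jw_{ij}^2\le C\kappa,\qquad
\Big|\sum_jw_{ij}m(x_j)-m(x_i)\Big|\le C\sqrt\kappa . \tag{11}
$$
Hoeffding's inequality then gives, with probability $1-O(n^{-2})$,
$$
\max_i|(Wy)_i-m(x_i)|\le C\sqrt{\kappa\log n}. \tag{12}
$$

*Proof of Theorem 3.*

**Step 1: construction.** Set $t_0=\max\{c_x,1/C_x\}<1$. By Lemma 1, choose distinct $\xi_1,\xi_2,\xi_3\in(0,1)^d$ at which both $\omega_0$ and $\omega_{t_0}$ have nonzero defect. Constants $R\ge2$, $\eta>0$ and $\gamma\in(0,1)$ will be fixed in Step 3. We require the cubes $\xi_k+[-\eta,\eta]^d$ to be disjoint subsets of $(0,1)^d$.

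For each site $x_0\in2Rh\mathbb Z^d$, put
$$
I_k=\{i:\|(x_i-x_0)/h-\xi_k\|_\infty\le\eta\},\qquad B=I_1\cup I_2\cup I_3 .
$$
These blocks are disjoint. Call a nonempty block *active* if:

1. the leave-one-out prompts of its members are well conditioned;
2. $|(Wy)_i|\le M$ for all $i\in B$ and all choices of $y_B\in\mathcal Y^B$;
3. $c(A_{BB})\ge1+\gamma\kappa$.

Activity depends only on $X$ and the responses outside $B$. On an active block, the residuals of $f_{\rm LP}$ are affine in $y_B$, with matrix $A_{BB}$. Define $f^\sharp$ there as the repair (3) of $f_{\rm LP}$, and put $f^\sharp=f$ elsewhere. This is an order-invariant predictor.

**Step 2: comparison of losses.** Let $e$ and $e^\sharp$ be the residuals of $f$ and $f^\sharp$. Put $\tau=0$ for $f_{\rm LP}$ and $\tau=(en)^{-1}$ for $f_{\rm TF}$. With $c_0=1+\gamma\kappa\le2$, Theorem 1 and (8) give, on an active block of size $b$,
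$$
\|e_B^\sharp\|_2\le c_0^{-1}\big(\|e_B\|_2+\tau\sqrt b\big).
$$
Using $(u+v)^2\le c_0u^2+c_0v^2/(c_0-1)$, we obtain
$$
\|e_B\|_2^2-\|e_B^\sharp\|_2^2\ge\frac{\gamma\kappa}{2}\|e_B\|_2^2-\frac{\tau^2b}{\gamma\kappa}. \tag{13}
$$
Since $\tau\le\kappa h^d/2$, summing over blocks proves both deterministic claims in (i).

Now consider an i.i.d. law with $\operatorname{Var}(y\mid x)\ge\sigma_0^2\ge h^{2d}/\gamma^2$. A prediction does not use its own response, so
$$
\mathbb E[\|e_B\|_2^2\mid X,y_{B^c}]\ge b\sigma_0^2 .
$$
Activity is determined by the same conditioning variables. Hence (13) gives
$$
N\{R(f)-R(f^\sharp)\}\ge\frac{\gamma\kappa\sigma_0^2}{4}\sum_{\text{sites}}\mathbb E\big[\,|B|\,\mathbf 1\{B\text{ active}\}\big]. \tag{14}
$$
Averaging over the mixing law completes (i).

**Step 3: blocks near a jump are active.** Extend the design density $f_x$ by zero outside the unit cube. Call $x_0$ a *jump site* if
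$$
f_x(x_0+hu)=\nu\varrho_t(u)\quad\text{for almost every }\|u\|_\infty\le R,
$$
with $t\in\{0,t_0\}$ and $\nu\in[c_x,C_x]$. Write $\omega_{kl}=\omega_t(\xi_k,\xi_l)$.

By (10), there is an antisymmetric $3\times3$ matrix $\bar s$, with entries bounded by one, such that
$$
-\sum_l\bar s_{kl}\,\omega_{lk}\ge\delta_0>0\qquad(k=1,2,3).
$$
The same $\delta_0$ may be used for both values of $t$.

For $i\in B$, multiply the Gram matrix in (7) by $\kappa$. Conditional on $x_i$, its mean differs from $\nu G((x_i-x_0)/h)$ by at most
$$
C\int_{\|v\|_\infty>R-1}K(v)\|\psi(v)\|_2^2\,dv .
$$
By Bernstein's inequality, a deviation of any fixed size from this mean has probability at most $Ce^{-c'/\kappa}$, for some $c'>0$. We may therefore take a union bound over $i$.

Fix $\iota>0$. By continuity of $G$, we can take $R$ large and $\eta$ small so that, with probability tending to one uniformly over jump sites,
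$$
\Big|\frac{\nu}{\kappa}w_{ij}-\omega_{kl}\Big|\le\iota\quad(i\in I_k,\ j\in I_l,\ k\ne l),
\qquad
\Big|\frac{\kappa|I_k|}{\nu(2\eta)^d}-1\Big|\le\iota . \tag{15}
$$
The second bound is binomial concentration.

Define $s_{ij}=\bar s_{kl}$ for $i\in I_k$ and $j\in I_l$. If $a$ is column $i$ of $A_{BB}$, with $i\in I_k$, then
$$
(sa)_i=-\sum_l\bar s_{kl}\sum_{j\in I_l}w_{ji}\ge(2\eta)^d(\delta_0-C\iota).
$$
Choose $\iota<1/2$ with $C\iota\le\delta_0/2$.

By (11) and (15), the absolute row and column sums of $W_{BB}$ are at most $C\eta^d$. Take $\eta$ small enough that this is at most $M/\{8(M+1)\}$. Proposition 1(i) now applies with $\Lambda=2$ and $\delta=(2\eta)^d\delta_0/2$. Since $b\le C/\kappa$, condition 3 holds for a sufficiently small constant $\gamma$.

If $\|m\|_\infty\le M/2$, then (12) gives $|(Wy)_i|\le3M/4$ for large $n$. Changing all responses in $B$ moves each prediction in $B$ by at most $M/4$. Thus condition 2 holds, and condition 1 holds on the event of (11). Consequently, at every jump site,
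$$
\mathbb E\big[\,|B|\,\mathbf 1\{B\text{ active}\}\big]\ge\gamma_1/\kappa \tag{16}
$$
for a constant $\gamma_1>0$ and all large $n$.

**Step 4: counting sites.** Under the uniform design, consider sites whose first coordinate is zero and whose other coordinates lie in $[Rh,1-Rh]$. They are jump sites with $t=0$, and their number is of order $h^{1-d}$.

For the second design, let the density equal $\nu$ when the first coordinate of $x/h$, taken modulo $2R$, lies in $[0,R)$. Let it equal $\nu t_0$ otherwise. Normalization gives $1\le\nu\le1/t_0$, so the density lies in $[c_x,C_x]$. Every site in $[Rh,1-Rh]^d$ is a jump site, and their number is of order $h^{-d}$.

Insert these counts and (16) into (14), with $\sigma_0=\sigma$. Since $h^{-d}/n=\kappa$, both bounds in (ii) follow. □

*Proof of Corollary 3.* We first bound the prediction error of $f^\sharp$. With probability $1-O(n^{-2})$, (11) and (12) hold and all blocks have size at most $C/\kappa$.

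On an active block, let $a$ be column $i$ of $A_{BB}$, and put $\zeta=T^\top\mathbf 1_i$. Then $\|\zeta\|_2\le1$, $\zeta^\top a\ge1$, and $\|a-\mathbf 1_i\|_2^2=\|a\|_2^2-1\le C\kappa$. Hence
$$
\|\zeta-a\|_2^2\le\|a\|_2^2-1\le C\kappa,\qquad \zeta^\top a\le1+C\kappa .
$$
The vector $u=\zeta/(\zeta^\top a)-\mathbf 1_i$ therefore satisfies $\|u\|_2\le C\sqrt\kappa$ and $\|u\|_1\le C$. It is a function of $A_{BB}$, and so depends only on $X$.

The repaired prediction is the projection onto $\mathcal Y$ of $(Wy)_i-u^\top(Ay)_B$. Also,
$$
(Ay)_j=\varepsilon_j-\{(Wy)_j-m(x_j)\}.
$$
Apply Hoeffding's inequality to $u^\top\varepsilon_B$, and use (8) and (12). For each $g\in\{f,f^\sharp\}$, the error $\Delta=g(D_n,x_N)-m(x_N)$ then satisfies $|\Delta|\le C\sqrt{\kappa\log n}$ with probability $1-O(n^{-2})$. It is always bounded by $2M+1$.

Let $F$ be the distribution function of $|\varepsilon|$, and put $r(g)=\mathbb E\Delta^2=R(g)-\sigma^2=O(\kappa)$. The test noise is symmetric and independent of $\Delta$. Given $\Delta$ with $|\Delta|<t$, the probability that $|\varepsilon-\Delta|\le t$ is $\{F(t+\Delta)+F(t-\Delta)\}/2$. Taylor expansion gives, uniformly for $t$ near $q_\alpha$,
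$$
\mathbb P(|\varepsilon-\Delta|\le t)=F(t)+\tfrac12h_\varepsilon'(t)\,r(g)+o(\kappa).
$$
Inverting at level $1-\alpha$ yields
$$
2\bar q_\alpha(g)-2q_\alpha=\frac{|h_\varepsilon'(q_\alpha)|}{h_\varepsilon(q_\alpha)}\,r(g)+o(\kappa).
$$
The claim follows from $r(f)\le C\kappa$ and $r(f)-r(f^\sharp)\ge\gamma'\sigma^2\kappa$. □
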